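# Nested definite descriptions and interpolation in hybrid tense logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deeply temporal definite descriptions must be nested in interpolants for the first-order hybrid tense logic of Indrzejczak and Zawidzki. Over an elementary class of frames a constant depth suffices if the frames are covered by boundedly many balls of bounded radius. Over every other elementary class there is no computable bound, even for implications with one description on each side. In the propositional fragment, over every elementary class, the depth is bounded by a tower of twos of height linear in the length of the shorter side. Over the class of all frames a tower of linear height is necessary. For elementary classes closed under disjoint unions we estimate the propositional depth from both sides by a local parameter of the frames, and show that every level of iterated exponentiation from the second upwards occurs.

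## 1 Introduction

Hybrid logic equips modal logic with means of referring to individual states. Nominals name states, the operator $@$ moves the evaluation to a named state, and the binder $\downarrow$ gives a name to the current one. One of the gains is interpolation. Fine (1979) showed that it fails in basic first-order modal logics with constant domains, whereas Areces, Blackburn, and Marx (2001, 2003) established it for their hybrid counterparts. A tableau-based proof was given by Blackburn and Marx (2003).

Indrzejczak and Zawidzki (2023) extended this work to a tense logic with definite descriptions. Their main novelty is the *temporal description* $\iota x\varphi$, read as 'the time at which $\varphi$'. It is the only construct of their language which inspects the whole flow of time. All the others stay within a bounded distance of the current instant and of the named ones. The nesting depth of temporal descriptions, which we call simply *depth*, therefore measures how far a formula departs from ordinary hybrid logic.

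It is natural to ask whether the interpolation theorem can be strengthened so as to control this depth. The procedure of Indrzejczak and Zawidzki suggests that it can, since none of its clauses creates a temporal description. In this paper we show that the depth sometimes has to increase, so that the procedure needs a correction, and we determine by how much.

1. For the full language there is a dichotomy among elementary classes of frames. A constant depth suffices if the frames are covered by boundedly many balls of bounded radius. Otherwise there is no computable bound, even with a fixed consequent and one temporal description on each side (Theorem 5). Admitting the modalities 'at least $k$ instants' in interpolants does not yield a computable bound either (Theorem 6).
2. For the propositional fragment there is a computable bound common to all elementary classes. It is a tower of linear height and depends only on the shorter side of the implication (Theorem 12). Over all frames a tower of linear height is needed, again with one description on each side (Theorem 7).
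3. For elementary classes closed under disjoint unions, the propositional depth is governed by the number of instants which can be told apart inside one ball (Theorems 8 and 12). It is doubly exponential for equivalence relations, triply exponential for frames of degree at most three, and $(h+1)$-fold exponential for forests of height at most $h$, where $h\ge1$.

Let us comment on the closest earlier work. Friedman (1976) showed that the length of classical first-order interpolants has no computable bound. This does not settle our question, because a formula of depth $0$ may contain any number of object quantifiers, tense operators and binders. Jung, Kołodziejski, and Wolter (2026) obtained tight bounds on the length of interpolants in propositional hybrid logics without binders. The refinements of Craig's theorem surveyed by ten Cate and Comer (2025) control which kinds of quantifiers occur in an interpolant, but not how deeply they are nested. Dawar, Grohe, Kreutzer, and Schweikardt (2007) proved that local normal forms can be non-elementarily long, and we borrow their coding of sets by trees. Their bounds concern equivalent formulas, for which depth is no obstacle: a first-order sentence of quantifier rank $n$ has a hybrid equivalent of depth at most $n$. The growth found here is caused by the removal of unshared symbols.

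In Section 2 we fix the notation. Section 3 contains the lower bounds and the first-order dichotomy. In Section 4 we prove the propositional interpolation theorem with bounded depth. We conclude with a comparison of the two cases and some open problems.

## 2 Preliminaries

We use the language of Indrzejczak and Zawidzki (2023), writing $x,y,z$ for tense variables and $o,o'$ for object variables. Formulas are built from first-order atoms, nominals and tense variables by means of

$$\neg\varphi,\quad \varphi\wedge\psi,\quad \mathsf F\varphi,\quad \mathsf P\varphi,\quad \exists o\,\varphi,\quad (\lambda o\,\varphi)(\tau),\quad {\downarrow_x}\varphi,\quad \iota x\varphi,\quad @_\xi\varphi .$$

Here $\tau$ is an object variable, a constant or an object description, and $\xi$ is a tense variable, a nominal or a temporal description. We put $\mathsf G:=\neg\mathsf F\neg$. Predicates of arity $0$ are called *letters*. A formula is *propositional* if it contains no object variables or object terms. A *sentence* has no free variables, and its *length* is its number of symbols.

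A *frame* is a non-empty set of time instances, or *instants*, with an arbitrary binary relation $\prec$. A *model* adds a non-empty constant object domain, rigid values of constants and nominals, and an extension of each predicate at each instant. The operators $\mathsf F$ and $\mathsf P$ look one $\prec$-step forwards and backwards. We recall three satisfaction clauses:

- $\mathcal M,t,g\models{\downarrow_x}\varphi$ iff $\mathcal M,t,g[x\mapsto t]\models\varphi$;
- $\mathcal M,t,g\models\iota x\varphi$ iff $t$ is the only instant $s$ such that $\mathcal M,s,g[x\mapsto s]\models\varphi$;
- $\mathcal M,t,g\models@_\xi\varphi$ iff some instant satisfies both $\xi$ and $\varphi$ under $g$.

It does not matter whether $x$ may occur in the body of $\iota x\varphi$, since $\iota x\varphi$ is equivalent to $\iota y{\downarrow_x}\varphi$ with $y$ fresh.

The *depth* of an atom is $0$. The depth of a temporal description exceeds that of its body by one. The depth of any other expression is the maximum of the depths of its immediate constituents. In particular, in $@_{\iota x\varphi}\psi$ the formula $\psi$ does not count as nested in the description. Replacing $\lambda$-atoms with their Russellian expansions does not change depth, so we ignore them in inductions.

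*Distance* is measured in the undirected graph of $\prec$. *Components* are the connected components of this graph. The *ball* of radius $r$ around an instant is the substructure induced by the instants at distance at most $r$ from it. The *$n$-type* of a tuple in a structure is the set of first-order formulas of quantifier rank at most $n$ which it satisfies. Recall that for $r\le2^n$ 'distance at most $r$' is expressible with rank $n$.

Throughout, $\mathscr C$ is a non-empty class of frames. It is *elementary* if it is defined by a set of first-order sentences. A *$\mathscr C$-interpolant* for an implication $\varphi\to\psi$ between sentences is a sentence $\chi$ such that $\varphi\to\chi$ and $\chi\to\psi$ are valid over $\mathscr C$, and all predicates, constants and nominals of $\chi$ occur in both $\varphi$ and $\psi$. Our lower bounds hold even if $\chi$ may contain arbitrary constants and nominals.

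For fresh $x,y$ put

$$\mathsf D\varphi:={\downarrow_y}\neg\iota x(y\vee\varphi),\qquad \mathsf E\varphi:=\varphi\vee\mathsf D\varphi .$$

Then $\mathsf D\varphi$ says that $\varphi$ holds at some other instant, and $\mathsf E\varphi$ that it holds somewhere. Each raises depth by one. A similar device was used by Wałęga and Zawidzki (2023). It is well known that $\mathsf E$ and $\downarrow$ together give full first-order strength (Blackburn & Seligman, 1995).

To state this fact, consider the two-sorted *correspondence language*. It has $\prec$ and equality, treats nominals as constants, and gives each predicate an extra argument for time.

**Lemma 1 (Translation Lemma).**

1. *Each sentence $\varphi$ is equivalent to a formula $ST_x(\varphi)$ of the correspondence language. If $\varphi$ is propositional and has length at most $n$, and nominals are read as letters true at one instant, this formula can be chosen of rank less than $n$.*
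2. *Each formula of the correspondence language with one free tense variable and no other free variables is effectively equivalent to a sentence with the same non-logical symbols. Over frames with at least three instants this sentence can be chosen of linear length.*

*Proof.* For (1), extend the standard translation by

$$ST_x(\iota y\varphi)=\forall y(ST_y(\varphi)\leftrightarrow y=x),\qquad ST_x(@_\xi\varphi)=\exists y(ST_y(\xi)\wedge ST_y(\varphi)),$$

renaming bound variables when necessary. Each operator adds at most one to the rank.

For (2), replace $x\prec y$ by $@_x\mathsf Fy$, $x=y$ by $@_xy$, $P(x,\bar o)$ by $@_xP(\bar o)$, and $\exists y$ by $\mathsf E{\downarrow_y}$. Then bind the free variable by $\downarrow$. With at least three instants $\mathsf E$ may be replaced by $\mathsf{DD}$, which does not duplicate its argument. ⊣

**Proposition 2.** *If $\mathscr C$ is elementary, every implication valid over $\mathscr C$ has a $\mathscr C$-interpolant.*

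*Proof.* By compactness, there is a conjunction $\theta$ of axioms of $\mathscr C$ such that $\theta\wedge ST_x(\varphi)$ entails $\theta\to ST_x(\psi)$. Craig's theorem for many-sorted logic with equality (Feferman, 1968) gives an intermediate formula in the common symbols and $\prec$. Translate it back by Lemma 1. ⊣

For elementary $\mathscr C$, let $\delta^1_{\mathscr C}(n)$ be the least $d$ such that every $\mathscr C$-valid implication between sentences of length at most $n$ has a $\mathscr C$-interpolant of depth at most $d$. Define $\delta^0_{\mathscr C}(n)$ in the same way for implications between propositional sentences. Both numbers are finite, since up to renaming there are finitely many such implications.

Finally, let $m_{\mathscr C}(n)$ be the largest number of $n$-types of instants realised in a single structure of the following kind: a ball of radius at most $2^n$ in a frame from $\mathscr C$, with $n$ letters interpreted on it. We put $\exp_0(n)=n$, $\exp_{h+1}(n)=2^{\exp_h(n)}$, and $\mathrm{tow}(h)=\exp_h(1)$.

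## 3 Lower Bounds

### 3.1 Symmetry

Let $\mathcal M$ be a model which does not interpret the letter $p$. An *array* in $\mathcal M$ consists of instants $t,c_0,c_1,\ldots$ lying in pairwise distinct components, such that:

- all nominals denote $t$;
- writing $C_k$ for the component of $c_k$, there are isomorphisms $f_k\colon C_0\to C_k$ with $f_k(c_0)=c_k$, and each predicate has the same extension at $e$ and at $f_k(e)$.

For a finite $S\subseteq\mathbb N$, let $\mathcal M_S$ be the expansion of $\mathcal M$ in which $p$ holds exactly at the $c_k$ with $k\in S$.

**Lemma 3 (Symmetry Lemma).** *If $S$ and $S'$ are finite and have more than $d$ elements each, then the same sentences of depth at most $d$ hold at $t$ in $\mathcal M_S$ and in $\mathcal M_{S'}$.*

*Proof.* Call a triple $(S,S',U)$ of finite sets *$d$-balanced* if $S\cap U=S'\cap U$ and both $S\setminus U$ and $S'\setminus U$ have more than $d$ elements. Call an instant *new* if it lies in some $C_k$ with $k\notin U$, and *old* otherwise.

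We prove the following by induction on $\chi$, for all $d$ and all $d$-balanced triples. If $\chi$ has depth at most $d$, then $\mathcal M_S$ and $\mathcal M_{S'}$ agree on $\chi$ at all old instants, under every assignment $g$ which sends tense variables to old instants. The lemma is the case $U=\emptyset$.

Neighbours of old instants are old, and nominals denote an old instant. Hence all cases are immediate except $\iota x\theta$ and $@_{\iota x\theta}\psi$, where $d\ge1$. For a finite set $X$ put

$$W_X=\{s:\mathcal M_X,s,g[x\mapsto s]\models\theta\}.$$

By the inductive hypothesis, $W_S$ and $W_{S'}$ have the same old elements.

For $k,l\notin U$, exchange $f_k(e)$ with $f_l(e)$ for all $e\in C_0$. This gives an isomorphism from $\mathcal M_X$ onto $\mathcal M_Y$, where $Y$ is the image of $X$ under the transposition of $k$ and $l$. It fixes all objects and all old instants.

Suppose that $W_S$ has a new element $f_k(e)$. Then it contains $f_l(e)$ for every $l\notin U$ such that $l\in S\Leftrightarrow k\in S$. There are at least two such $l$.

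Next, choose $l\notin U$ such that $l\in S'\Leftrightarrow k\in S$. Let $S''$ be the image of $S'$ under the transposition of $k$ and $l$. The triple $(S,S'',U\cup\{k\})$ is $(d-1)$-balanced, so $f_k(e)\in W_{S''}$ by the inductive hypothesis. Hence $f_l(e)\in W_{S'}$. Thus $W_{S'}$ has a new element, and therefore at least two.

The same argument applies with $S$ and $S'$ exchanged. So either both sets have at least two elements, or they are equal and consist of old instants. Consequently $\iota x\theta$ either holds nowhere in both models, or holds at the same old instant in both. This settles both cases. ⊣

We use the lemma as follows. Suppose that $\mathcal M$ is based on a frame from $\mathscr C$ and interprets the predicates other than $p$ shared by $\varphi$ and $\psi$. Suppose that $\varphi$ holds at $t$ in an expansion of $\mathcal M_S$, and $\psi$ fails at $t$ in an expansion of $\mathcal M_{S'}$. Then every $\mathscr C$-interpolant distinguishes $\mathcal M_S$ from $\mathcal M_{S'}$ at $t$, so its depth is at least $\min(|S|,|S'|)$.

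**Example 1.** Consider

$$@_{\iota x(p\wedge q\wedge r)}\top\wedge@_{\iota x(p\wedge q\wedge\neg r)}\top\wedge@_{\iota x(p\wedge\neg q)}\top\ \to\ \neg\big(@_{\iota x(p\wedge u)}\top\wedge@_{\iota x(p\wedge\neg u)}\top\big).$$

The antecedent forces exactly three $p$-instants, and the negation of the consequent exactly two. The implication is therefore valid, and it has depth $1$. The Symmetry Lemma, applied to an infinite frame with empty $\prec$, shows that over all frames every interpolant has depth at least $2$.

The procedure of Indrzejczak and Zawidzki starts from instances of subformulas of the input and never introduces $\iota$, so it cannot produce such an interpolant. Its clauses for $({\iota^t_2}')$ and $(\neg@\iota^t)$ bind a nominal by $\downarrow$ where quantification over all instants is required. The interpolation property itself is not affected, by Proposition 2.

### 3.2 The first-order case

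Call $\mathscr C$ *narrow* if there are $k$ and $r$ such that every frame in $\mathscr C$ is covered by $k$ balls of radius $r$. Otherwise call it *wide*. Linear orders form a narrow class. The class of all frames is wide, and so is any class containing the integers with the successor relation.

**Lemma 4.** *Every wide elementary class contains a frame with an array.*

*Proof.* For all $k$ and $r$, a greedy choice gives a frame in the class with $k$ instants at pairwise distances greater than $r$. By compactness, some frame in the class has more than $2^{\aleph_0}$ components. Hence there are instants $t,c_0,c_1,\ldots$ in distinct components which have the same complete type.

Pass to a strongly $\omega$-homogeneous elementary extension, that is, one in which finite tuples of the same type are conjugate under automorphisms. The chosen instants remain in distinct components, and the automorphisms provide the maps $f_k$. ⊣

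We need the usual coding of computations (see Börger, Grädel, & Gurevich, 1997). From a Turing machine $H$ one can compute a classical relational sentence $\sigma_H$ which says that:

- the domain is linearly ordered with endpoints, and each element but the last has an immediate successor;
- suitable predicates, indexed by steps and tape cells, record the run of $H$ on the empty one-way tape;
- $H$ halts at the last step and not earlier.

If $H$ halts after $N$ steps, then $\sigma_H$ is satisfiable and all its models have exactly $N+1$ elements.

**Theorem 5 (Dichotomy).** *Let $\mathscr C$ be elementary.*

1. *If every frame in $\mathscr C$ is covered by $k$ balls of radius $r$, then $\delta^1_{\mathscr C}(n)\le k+1$ for all $n$.*
2. *If $\mathscr C$ is wide, then $\delta^1_{\mathscr C}$ has no computable upper bound. This remains so for implications with a fixed consequent and one temporal description on each side.*

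*Proof.* (1) Let $\Diamond\alpha:=\alpha\vee\mathsf F\alpha\vee\mathsf P\alpha$ and $\mathsf E'\alpha:=\bigvee_{l=1}^k@_{z_l}\Diamond^r\alpha$, with $z_1,\ldots,z_k$ fresh. Take an interpolant $\chi$. Let $\chi'$ result from $ST_x(\chi)$ by the replacements in the proof of Lemma 1, with $\mathsf E'$ in place of $\mathsf E$. It has depth $0$.

If the balls of radius $r$ around the $z_l$ cover the frame, then $\mathsf E'$ has the same meaning as $\mathsf E$. So over $\mathscr C$ the sentence $\chi$ is equivalent to

$${\downarrow_x}\mathsf E{\downarrow_{z_1}}\cdots\mathsf E{\downarrow_{z_k}}\big(\neg\mathsf E{\downarrow_y}\neg\mathsf E'y\ \wedge\ \chi'\big),$$

which has depth $k+1$.

(2) With $p,Q,R$ not occurring in $\sigma_H$, put

$$\varphi_H:=\sigma_H\wedge\forall o\,@_{\iota xQ(o)}\big(p\wedge\forall o'(Q(o')\to o'=o)\big),$$

$$\psi:=\neg\big(\neg p\wedge\exists oR(o)\wedge\forall o\,@_{\iota x(R(o)\vee(p\wedge\neg\exists o'R(o')))}\top\big).$$

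The only shared symbol is $p$. Suppose that $H$ halts after $N$ steps.

If $\varphi_H$ holds, there are $N+1$ objects, and the description assigns distinct $p$-instants to them. If $\psi$ fails, its description defines a function from objects to instants. Every $p$-instant satisfies the body for some $o$, so it lies in the range of this function. So does the current instant, at which $p$ is false. With $N+1$ objects there are then at most $N$ instants satisfying $p$. Hence $\varphi_H\to\psi$ is valid.

Take the frame from Lemma 4 with $N+1$ objects, and let $|S|=N+1$ and $|S'|=N$. Expand $\mathcal M_S$ so that $\sigma_H$ holds at $t$ and $Q$ is the graph of a bijection from the objects onto $\{c_k:k\in S\}$. Then $\varphi_H$ holds at $t$. Expand $\mathcal M_{S'}$ so that $R$ is the graph of a bijection from the objects onto $\{t\}\cup\{c_k:k\in S'\}$. Then $\psi$ fails at $t$.

By the Symmetry Lemma every interpolant has depth at least $N$. A computable bound on depth would thus bound the running time of halting machines and decide the halting problem. ⊣

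This argument exploits the weakness of descriptions at counting, but that weakness is not the only obstacle. Extend the language by the *numerical modalities* $\mathsf E^{\ge k}\varphi$, which say that at least $k$ instants satisfy $\varphi$. Let each of them add only one to the depth, whatever $k$ is.

**Theorem 6.** *Let $\mathscr C$ be elementary and wide. There is no computable bound on the least depth of an interpolant in terms of the length of a $\mathscr C$-valid implication of the original language, even if interpolants may contain numerical modalities.*

*Proof.* We use Lemma 1 to obtain sentences $\varphi^*_H$ and $\psi^*$ which share only $p$ and a unary predicate $P$.

The sentence $\varphi^*_H$ says that $\sigma_H$ holds relativised to a set $L$ of objects, that $Q$ assigns distinct $p$-instants to the members of $L$, and that every object satisfies $P$ at an even number of these instants. The last condition is expressed by an auxiliary binary predicate which records partial parities along the order of $L$.

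The sentence $\neg\psi^*$ says that $R$ assigns distinct objects, called dates, to all $p$-instants, and that an auxiliary predicate linearly orders the objects. It also says that for each $p$-instant some object satisfies $P$ there and at no $p$-instant with a smaller date.

Suppose that $H$ halts after $N$ steps and that both $\varphi^*_H$ and $\neg\psi^*$ hold. Among the $N+1$ instants given by $Q$, take the one with the largest date. Some object satisfies $P$ there and at none of the other $N$, contrary to the parity condition. So $\varphi^*_H\to\psi^*$ is valid.

Take the frame from Lemma 4. Let the objects form a vector space of countably infinite dimension over $\mathbb F_2$, and let all constants denote $0$. Choose linearly independent functionals $\ell_0,\ell_1,\ldots$ such that every functional on a finite subspace is the restriction of infinitely many $\ell_k$. This can be done step by step: there are countably many requirements, each is met by infinitely many functionals, and the span of the earlier choices is finite.

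Put $\ell'_0=\ell_1+\cdots+\ell_N$ and $\ell'_k=\ell_k$ for $k>0$. Any $N$ of the $\ell'_k$ are independent.

In the model $\mathcal M$, let $p$ hold exactly at the $c_k$, let $P(o)$ hold at $c_k$ iff $\ell_k(o)=1$, and let $P$ be empty elsewhere. Define $\mathcal M'$ in the same way from the $\ell'_k$. By independence, $\psi^*$ fails at $t$ in an expansion of $\mathcal M$ which dates the $c_k$ in their natural order. Since $\ell'_0+\cdots+\ell'_N=0$, the sentence $\varphi^*_H$ holds at $t$ in an expansion of $\mathcal M'$. It suffices to show that the two models agree at $t$ on sentences of depth at most $N$.

A *$d$-matching* consists of a linear isomorphism $\gamma\colon U\to U'$ between finite subspaces and an injection $\pi\colon I\to\mathbb N$, where $I\subseteq\mathbb N$ and $|I|\le N-d$, such that

$$\ell_k(o)=\ell'_{\pi(k)}(\gamma(o))\quad\text{for all }o\in U\tag{1}$$

whenever $k\in I$. It acts on $U$ by $\gamma$, sends $f_k(e)$ to $f_{\pi(k)}(e)$ for $k\in I$, and fixes the instants outside all the $C_k$.

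We show by induction that a $d$-matching preserves the truth value of each formula of depth at most $d$, provided that the instant of evaluation and the values of the free variables are in its domain. Only two kinds of cases need attention.

*Object quantifiers.* Let $o\notin U$. The functionals $\ell'_{\pi(k)}$, $k\in I$, are independent. Hence infinitely many $o'$ satisfy $\ell'_{\pi(k)}(o')=\ell_k(o)$ for all $k\in I$. Choose one outside $U'$ and extend $\gamma$ linearly. The opposite direction is symmetric.

*Descriptions and numerical modalities.* Let $W$ and $W'$ be the sets of instants satisfying the body in the two models. Every restriction to $U$ or $U'$ occurs infinitely often, so $\pi$ extends to a permutation $\pi^*$ of $\mathbb N$ which satisfies (1) for all $k$. Its restriction to any $I\cup\{k\}$ gives a $(d-1)$-matching. By the inductive hypothesis, the permutation of instants induced by $\pi^*$ maps $W$ onto $W'$. Thus $|W|=|W'|$, which settles the numerical modalities.

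If $W$ contains some $f_k(e)$ with $k\notin I$, then the infinitely many choices of $\pi^*(k)$ show that $W'$, and hence $W$, is infinite. So a description either denotes in neither model, or denotes instants which correspond under the matching.

Taking $U=U'=\{0\}$ and $I=\emptyset$, we see that every interpolant has depth greater than $N$. We conclude as in Theorem 5. ⊣

### 3.3 The propositional case

Without objects, large finite numbers have to be produced inside the frame. By a *forest* we mean a disjoint union of rooted trees in which $\prec$ leads from a node to its children.

**Theorem 7.** *For each $h\ge1$ there are propositional sentences $\varphi_h$ and $\psi_h$ of length $O(h)$, with one temporal description each, such that $\varphi_h\to\psi_h$ is valid over all frames. If $\mathscr C$ contains all forests of height at most $h+1$, then every $\mathscr C$-interpolant for this implication has depth at least $\mathrm{tow}(h)-1$.*

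*Proof.* Let $V_0=\{\emptyset\}$ and let $V_{j+1}$ be the power set of $V_j$, so that $|V_j|=\mathrm{tow}(j)$. For a letter $u$ and an instant $a$ define $\|a\|^u_j\in V_j$ by

$$\|a\|^u_0=\emptyset,\qquad\|a\|^u_{j+1}=\{\|b\|^u_j: a\prec b\text{ and }u\text{ holds at }b\}.$$

We express $\|x\|^w_j=\|y\|^u_j$ by a formula $\mathrm{eq}^u_j(x,y)$ of depth $0$ and length $O(j)$, following Flum and Grohe (2006) and Dawar et al. (2007). Abbreviate

$$\exists x'{\in}x\ \theta:=@_x\mathsf F(w\wedge{\downarrow_{x'}}\theta),\qquad\exists y'{\in}y\ \theta:=@_y\mathsf F(u\wedge{\downarrow_{y'}}\theta),$$

and define the universal versions dually. Let $\mathrm{eq}^u_0:=\top$. Let $\mathrm{eq}^u_{j+1}(x,y)$ be the conjunction of $@_x\mathsf Fw\leftrightarrow@_y\mathsf Fu$ with

$$\forall x_1{\in}x\,\exists y_1{\in}y\,\forall y_2{\in}y\,\exists x_2{\in}x\,\forall x'{\in}x\,\forall y'{\in}y\ \Big(\bigvee_{l=1,2}(@_{x'}x_l\wedge@_{y'}y_l)\to\mathrm{eq}^u_j(x',y')\Big).$$

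The first conjunct says that the two sets are both empty or both non-empty. In the former case the second conjunct is true, and in the latter it expresses the two inclusions.

With bound variables renamed as necessary, put $\rho(z,y):=@_yr\wedge\mathrm{eq}^v_h(z,y)$ and

$$\varphi_h:=\mathsf G{\downarrow_z}@_{\iota y(p\wedge\mathrm{eq}^u_h(z,y))}\top,$$

$$\psi_h:=\neg{\downarrow_x}\Big(\neg p\wedge\mathsf F{\downarrow_z}\rho(z,x)\wedge\mathsf G{\downarrow_z}@_{\iota y(\rho(z,y)\vee(p\wedge\neg@_x\mathsf F\downarrow_{z'}\rho(z',y)))}\top\Big).$$

The shared symbols are $p$ and $w$.

For an instant $t$ of any model, consider the finite set $Z=\{\|a\|^w_h:t\prec a\}$. If $\varphi_h$ holds at $t$, each member of $Z$ is $\|b\|^u_h$ for some $p$-instant $b$. So there are at least $|Z|$ such instants.

Suppose that $\psi_h$ fails at $t$. Then $Z\ne\emptyset$. The body of the description depends on $z$ only through $\|z\|^w_h$, so the description defines a function on $Z$. Its range contains all $p$-instants and also $t$, at which $p$ is false. So there are fewer than $|Z|$ instants satisfying $p$. Hence the implication is valid.

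Let $T_0$ be a single node. Let $T_{j+1}$ consist of a root with $\mathrm{tow}(j)$ children, each the root of a copy of $T_j$. By induction, any given member of $V_j$ can be made the value of the root of $T_j$ by interpreting the relevant letter below the root.

Let $\mathcal M$ consist of a copy of $T_{h+1}$ with root $t$ and copies of $T_h$ with roots $c_0,c_1,\ldots$. Make $w$ false outside the first tree, and interpret it inside so that $Z=V_h$. This gives an array. Let $|S|=\mathrm{tow}(h)$ and $|S'|=\mathrm{tow}(h)-1$.

In $\mathcal M_S$ interpret $u$ so that the $c_k$ with $k\in S$ receive all values in $V_h$. Then $\varphi_h$ holds at $t$. In $\mathcal M_{S'}$ interpret $v$ so that $t$ receives $\emptyset$ and the $c_k$ with $k\in S'$ receive the remaining values. Make $r$ true exactly at $t$ and at these $c_k$. Then $\psi_h$ fails at $t$. The Symmetry Lemma completes the proof. ⊣

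In a general class, logical types can take over the role of the sets in $V_h$.

**Theorem 8.** *There is a constant $\kappa$ such that, for every elementary $\mathscr C$ closed under disjoint unions and every $n\ge1$,*

$$\delta^0_{\mathscr C}(\kappa n^2)\ge2^{m_{\mathscr C}(n)}-1 .$$

*Proof.* Write $(x,y)\approx(x',y')$ if the two pairs have the same $2n$-type with respect to $\prec$ and letters $q_1,\ldots,q_n$. This relation has finitely many classes.

It is defined by a first-order formula of length $O(n^2)$ which describes the Ehrenfeucht–Fraïssé game in the usual way. Let $\varepsilon_0(\bar x;\bar y)$ say that the tuples satisfy the same atomic formulas, and let $\varepsilon_{j+1}(\bar x;\bar y)$ be

$$\forall z\,z'z''\,\exists x\,y\,\Big(\big((z'=z''\wedge x=z)\vee(z'\ne z''\wedge y=z)\big)\wedge\varepsilon_j(\bar xx;\bar yy)\Big).$$

Then $\varepsilon_{2n}$, applied to pairs, defines $\approx$.

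Let $x_0$ stand for the current instant, and put

$$z\in_ux\ :=\ \exists y\big(u(y)\wedge(x,y)\approx(x_0,z)\big).$$

In the next two formulas $x,x'$ range over $p$-instants and $z,z'$ over $w$-instants:

$$\alpha:=\exists x\forall z\,\neg(z\in_ux)\ \wedge\ \forall x\forall z\exists x'\forall z'\big(z'\in_ux'\leftrightarrow(z'\in_ux\vee(x_0,z')\approx(x_0,z))\big),$$

$$\beta:=\forall x\exists z\,(z\in_vx)\ \wedge\ \forall x\forall x'\big(\forall z(z\in_vx\leftrightarrow z\in_vx')\to x=x'\big).$$

In any model, let $\mu$ be the number of classes of $w$-instants under the relation $(x_0,z)\approx(x_0,z')$. The *$u$-code* of $x$ is the set of $w$-instants $z$ with $z\in_ux$. It is a union of these classes.

By $\alpha$, all $2^\mu$ unions are $u$-codes of $p$-instants. By $\beta$, the $p$-instants have distinct non-empty $v$-codes, so there are fewer than $2^\mu$ of them. Hence $\alpha\to\neg\beta$ is valid.

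Apply the linear translation of Lemma 1 to $\alpha$ and $\beta$. Conjoin each result with ${\downarrow_z}\mathsf{DD}\neg z$, which says that there are at least three instants, and call the conjunctions $\varphi$ and $\varphi'$. Then $\varphi\to\neg\varphi'$ is valid and has length $O(n^2)$. The shared symbols are $p,w,q_1,\ldots,q_n$.

Put $m=m_{\mathscr C}(n)$. Take a model for $q_1,\ldots,q_n$ on a frame from $\mathscr C$, with a ball of radius at most $2^n$ around $c$ in which $b_1,\ldots,b_m$ have distinct $n$-types. Form the disjoint union of this model with infinitely many copies of it. Let $t=c$, let $c_k$ be the $k$-th copy of $c$, and make $w$ true exactly at the original $b_1,\ldots,b_m$. We obtain a model $\mathcal M$ over $\mathscr C$ with an array. In it:

- the pairs $(t,b_i)$ are pairwise inequivalent, because relativising a formula to the ball raises its rank by at most $n$;
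- if $y$ is the $k$-th copy of $b_i$, then $(c_k,y)\approx(t,b_i)$, because exchanging two summands preserves $\prec$ and $q_1,\ldots,q_n$;
- if $(c_k,y)\approx(t,b_i)$, then $y$ is within distance $2^n$ of $c_k$, and so lies in the $k$-th copy.

By making $u$ or $v$ true at suitable copies of the $b_i$, we can therefore give each $c_k$ any subset of $\{b_1,\ldots,b_m\}$ as its code. Thus $\varphi$ holds at $t$ in an expansion of $\mathcal M_S$ with $|S|=2^m$, and $\varphi'$ holds at $t$ in an expansion of $\mathcal M_{S'}$ with $|S'|=2^m-1$. Apply the Symmetry Lemma. ⊣

## 4 Interpolation with Bounded Depth

We now show that in the propositional fragment the depth is computably bounded. The idea is that, in a given model, a sentence depends on the exact multiplicity of only boundedly many components. The others may be copied or deleted freely. This is a form of locality in the sense of Gaifman (1982) and of Schwentick and Barthelmann (1999). We prove it directly, since we need a bound in terms of $m_{\mathscr C}$.

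### 4.1 Local types

In this subsection a *structure* is a frame with a fixed finite set of letters interpreted on it. We use a variant of the local types of Gajarský, Pilipczuk, Przybyszewski, and Toruńczyk (2022). For tuples of equal length, possibly from different structures, define:

- $\bar a\sim_0\bar b$ iff they satisfy the same atomic formulas;
- $\bar a\sim_{j+1}\bar b$ iff $\bar a\sim_0\bar b$, for every $a$ within distance $2^j$ of $\bar a$ there is $b$ with $\bar aa\sim_j\bar bb$, and conversely.

**Lemma 9.**

1. *The relation $\sim_{j+1}$ is contained in $\sim_j$, and $\sim_j$ passes to corresponding subtuples and rearrangements.*
2. *If $\bar a\sim_j\bar b$ and $a_k,a_l$ are within distance $2^j$, then so are $b_k,b_l$. Moreover, $\sim_j$ is an equivalence relation.*
3. *If $\bar a\sim_j\bar b$ and $\bar a'\sim_j\bar b'$, and the distances from $\bar a$ to $\bar a'$ and from $\bar b$ to $\bar b'$ exceed $2^j$, then $\bar a\bar a'\sim_j\bar b\bar b'$.*
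4. *Let $B$ and $B'$ be induced substructures containing all instants at distance less than $2^j$ from $\bar a$ and from $\bar b$, respectively. If the $j$-type of $\bar a$ in $B$ equals that of $\bar b$ in $B'$, then $\bar a\sim_j\bar b$.*

*Proof.* All items are proved by induction on $j$. Item (1) and the base cases are immediate. We give the steps from $j$ to $j+1$.

For (2), choose $a$ within distance $2^j$ of both $a_k$ and $a_l$. Its partner $b$ is within distance $2^j$ of both $b_k$ and $b_l$. In particular, the partner $b$ in the definition of $\sim_{j+1}$ always lies within distance $2^j$ of $\bar b$. Transitivity follows by composing the choices of partners.

For (3), let $a$ be within distance $2^j$ of, say, $\bar a$, and take $b$ with $\bar aa\sim_j\bar bb$. By (2) and the triangle inequality, the distances from $\bar aa$ to $\bar a'$ and from $\bar bb$ to $\bar b'$ exceed $2^j$. Apply (1) and the inductive hypothesis.

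For (4), let $a$ be within distance $2^j$ of $a_k$. A shortest path between them lies in $B$. Choose $b\in B'$ such that $\bar aa$ and $\bar bb$ have the same $j$-type. Then $b$ is within distance $2^j$ of $b_k$, since this is expressible with rank $j$. So the inductive hypothesis applies to $\bar aa$ and $\bar bb$. ⊣

By (4), the $\sim_j$-class of an instant depends only on its position in its own component.

**Lemma 10 (Absorption Lemma).** *Let $n\ge1$. Suppose that every instant of $A_1$ is $\sim_n$-equivalent to instants in $n$ different components of $A_0$. Then $A_0$ and the disjoint union $A_0\sqcup A_1$ satisfy the same first-order sentences of rank at most $n$.*

*Proof.* Call an instant *$j$-frequent* if it is $\sim_j$-equivalent to instants in $n$ different components of $A_0$. Instants of $A_1$ are $j$-frequent for all $j\le n$. By items (1) and (2) of Lemma 9, every instant within distance $2^j$ of a $(j+1)$-frequent instant is $j$-frequent.

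We describe a strategy for Duplicator in the $n$-round Ehrenfeucht–Fraïssé game. When $j$ rounds remain, the chosen instants are arranged as $\bar a\bar c$ on one side and $\bar b\bar c$ on the other, where:

- $\bar c$ is a tuple in $A_0$, the same on both sides;
- $\bar a\sim_j\bar b$, and all entries of $\bar a$ and $\bar b$ are $j$-frequent;
- both $\bar a$ and $\bar b$ are at distance greater than $2^j$ from $\bar c$.

Initially all three tuples are empty. Suppose that $j+1$ rounds remain and Spoiler chooses $e$. We name the tuples so that $e$ is on the side of $\bar a$.

*Case 1: $e$ is within distance $2^j$ of $\bar a$.* Duplicator chooses $e'$ with $\bar ae\sim_j\bar be'$. Both $e$ and $e'$ are $j$-frequent and at distance greater than $2^j$ from $\bar c$.

*Case 2: $e$ is within distance $2^j$ of $\bar c$, or is not $j$-frequent.* In either event $e$ belongs to $A_0$ and is at distance greater than $2^j$ from both $\bar a$ and $\bar b$. Duplicator answers with $e$, which is added to $\bar c$.

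*Case 3: neither of the above.* Then $e$ is $j$-frequent and at distance greater than $2^j$ from $\bar a\bar c$. Fewer than $n$ instants have been chosen on the other side. So there is $e'\sim_je$ in a component of $A_0$ which does not meet $\bar b\bar c$. Duplicator chooses $e'$, and $\bar ae\sim_j\bar be'$ by Lemma 9(3).

The invariant is preserved in each case. For $j=0$ it says that the final position is a partial isomorphism. ⊣

**Lemma 11 (Counting Lemma).** *Let $n\ge1$ and $m=m_{\mathscr C}(2n+1)$. For a fixed set of at most $n+1$ letters, the instants of structures based on frames from $\mathscr C$ fall into at most $2^{3(n+1)^2m^n}$ classes of $\sim_n$.*

*Proof.* Call a tuple $(a_0,\ldots,a_k)$ with $k\le n$ *admissible* if each $a_l$ with $l\ge1$ is within distance $2^{n-l}$ of an earlier entry. Let $N_j$ be the number of $\sim_j$-classes of admissible tuples with $k=n-j$ in such structures. Counting atomic formulas gives $N_0\le2^{3(n+1)^2}$. It suffices to prove that $N_{j+1}\le N_j^m$ for $j<n$.

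Let $\bar a$ be admissible with $k=n-j-1$. Its $\sim_{j+1}$-class is determined by the non-empty set of $\sim_j$-classes of its admissible extensions $\bar aa$. We show that this set has at most $m$ elements.

Let $B$ be the ball of radius $2^n$ around $a_0$. All entries of $\bar aa$ are within distance $2^n-2^j$ of $a_0$, so Lemma 9(4) applies to $B$. Mark the entries of $\bar a$ with at most $n$ new letters.

If $a$ and $a'$ have the same $(j+1)$-type in the marked ball, then $\bar aa$ and $\bar aa'$ have the same $j$-type in $B$. Indeed, an atom which relates a variable to an entry of $\bar a$ can be rewritten with its marker and one quantifier. Hence $\bar aa\sim_j\bar aa'$. The marked ball has at most $2n+1$ letters, so it realises at most $m$ such types. ⊣

### 4.2 The upper bound

The proof below refines the familiar amalgamation argument for hybrid interpolation (Areces et al., 2001). We use the fact that every pair of structures in finite signatures is elementarily equivalent to a countable recursively saturated pair (Chang & Keisler, 1990, Section 2.4). In such a pair, regarded as one structure, every finitely satisfiable recursive type with finitely many parameters is realised.

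**Theorem 12 (Interpolation with bounded depth).** *Let $\mathscr C$ be elementary. Let $\varphi\to\psi$ be a $\mathscr C$-valid implication between propositional sentences, at least one of which has length at most $n$. Then it has a propositional $\mathscr C$-interpolant of depth at most*

$$2^{\,4(n+1)^2\,m_{\mathscr C}(2n+1)^n}.$$

*Proof.* We use only that the short side has at most $n$ non-logical symbols and a translation of rank less than $n$. Negation affects neither property. By contraposition we may therefore assume that the short side is $\psi$.

Let $N$ be the bound from the Counting Lemma and put $k=nN$. Then $k+1$ is at most the number in the statement. Let $\Sigma$ be the set of shared letters and nominals. Suppose that there is no propositional interpolant of depth at most $k+1$.

*Two models.* Let $\Delta$ be the set of propositional $\Sigma$-sentences of depth at most $k+1$. It is closed under the Boolean connectives. By compactness, $\neg\psi$ is satisfiable over $\mathscr C$ together with all $\mathscr C$-consequences of $\varphi$ in $\Delta$, say at $\mathcal N,s$. By compactness again, $\varphi$ is satisfiable over $\mathscr C$ together with all members of $\Delta$ true at $\mathcal N,s$, say at $\mathcal M,t$.

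Thus $\mathcal M,t$ and $\mathcal N,s$ agree on $\Delta$. We let $\mathcal M$ interpret only the symbols of $\varphi$, and $\mathcal N$ only those of $\psi$. We may assume that they form a countable recursively saturated pair.

*The core of $\mathcal N$.* Read the nominals of $\mathcal N$ as letters, and add a letter true only at $s$. For each $\sim_n$-class realised in $\mathcal N$, select $n$ components which realise it, or all such components if there are fewer. Let $\mathcal N_0$ be the union of the selected components. There are at most $k$ of them.

The class of any instant outside $\mathcal N_0$ is realised in $n$ components of $\mathcal N_0$. In particular, $s$ and the values of all nominals lie in $\mathcal N_0$. The failure of $\psi$ at $s$ is expressed by a sentence of rank at most $n$. Two applications of the Absorption Lemma therefore give:

$(\ast)$ $\psi$ fails at $s$ in the disjoint union of $\mathcal N_0$ with any family of copies of components of $\mathcal N$ lying outside $\mathcal N_0$.

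*Back and forth.* For tuples $\bar a$ in $\mathcal M$ and $\bar b$ in $\mathcal N$, write $\bar a\equiv^d\bar b$ if they satisfy the same propositional $\Sigma$-formulas of depth at most $d$. Here the entries are assigned to $x_1,x_2,\ldots$, and formulas are evaluated at the first entries. We have $t\equiv^{k+1}s$. Two extension properties hold, and both also hold with the models exchanged:

(a) If $\bar a\equiv^{d+1}\bar b$, then for every $a$ there is $b$ with $\bar aa\equiv^d\bar bb$.

(b) If $\bar a\equiv^0\bar b$ and $a$ is a neighbour of some $a_l$, then there is $b$ with $\bar aa\equiv^0\bar bb$.

For (a), the requirements on $b$ form a recursive type in the pair. To see that it is finitely satisfiable, let $\theta(\bar x,y)$ have depth at most $d$ and be true of $\bar aa$. Then $\mathsf E{\downarrow_y}@_{x_1}\theta$ is true of $\bar a$, and hence of $\bar b$. For (b), use $@_{x_l}\mathsf F{\downarrow_y}@_{x_1}\theta$ or $@_{x_l}\mathsf P{\downarrow_y}@_{x_1}\theta$ instead.

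Let $\langle\bar a\rangle$ be the union of the components which meet $\bar a$. Each of its instants is reached from $\bar a$ by finitely many steps to a neighbour, and the models are countable. So a back-and-forth construction based on (b) gives:

(c) If $\bar a\equiv^0\bar b$, then $\bar a\mapsto\bar b$ extends to a $\Sigma$-isomorphism from $\langle\bar a\rangle$ onto $\langle\bar b\rangle$.

*Amalgamation.* Start from $t\equiv^{k+1}s$ and apply (a) at most $k$ times, choosing an instant in each component of $\mathcal N_0$. We obtain $\bar a\equiv^1\bar b$ with $\mathcal N_0\subseteq\langle\bar b\rangle$. By (c), fix a $\Sigma$-isomorphism from $\langle\bar a\rangle$ onto $\langle\bar b\rangle$ which sends $t$ to $s$.

Let $C$ be a component of $\mathcal M$ outside $\langle\bar a\rangle$. Pick $a\in C$, and by (a) pick $b$ with $\bar aa\equiv^0\bar bb$. The isomorphism given by (c) maps $\langle\bar a\rangle$ onto $\langle\bar b\rangle$. Hence it maps $C$ onto a component outside $\langle\bar b\rangle$, and so outside $\mathcal N_0$. Fix its restriction to $C$.

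Interpret the unshared symbols of $\psi$ in $\mathcal M$ by pulling them back along the fixed isomorphisms. Each nominal receives exactly one value, since its value in $\mathcal N$ lies in $\mathcal N_0$.

The expanded model is based on a frame from $\mathscr C$ and still satisfies $\varphi$ at $t$. Its reduct to the symbols of $\psi$ is isomorphic to a model of the form described in $(\ast)$, with $t$ corresponding to $s$. So $\psi$ fails at $t$, contrary to the validity of $\varphi\to\psi$. ⊣

Say that a function is *$h$-fold exponential* if, for some constants $\epsilon,c>0$, it lies between $\exp_h(n^\epsilon)$ and $\exp_h(n^c)$ for all large $n$.

**Corollary 13.**

1. *For every elementary $\mathscr C$ we have $\delta^0_{\mathscr C}(n)\le\mathrm{tow}(O(n))$, with a constant independent of $\mathscr C$. For the class of all frames, $\delta^0_{\mathscr C}(n)=\mathrm{tow}(\Theta(n))$.*
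2. *Let $\mathscr C$ be elementary and closed under disjoint unions, and let $h\ge1$. If $m_{\mathscr C}$ is $h$-fold exponential, then $\delta^0_{\mathscr C}$ is $(h+1)$-fold exponential.*

*Proof.* A $(j+1)$-type is determined by a set of $j$-types with one more variable. Hence $m_{\mathscr C}(n)\le\exp_{n+1}(3(n+1)^2)$. Item (1) now follows from Theorems 7 and 12. Item (2) follows from Theorems 8 and 12, because $\delta^0_{\mathscr C}$ is monotone and raising to the $n$-th power preserves $h$-fold exponential upper bounds for $h\ge1$. ⊣

**Example 2.** The following classes are elementary and closed under disjoint unions.

*Equivalence relations.* In a ball, the type of an instant is determined by the letters true at it. So $m_{\mathscr C}(n)=2^n$, and $\delta^0_{\mathscr C}$ is doubly exponential.

*Frames in which each instant has at most three neighbours.* A ball of radius $2^n$ has at most $3^{2^n+1}$ elements. Conversely, take the full binary tree of height $2^{n-1}$ with left children marked by a letter. Any two leaves are distinguished by a formula of rank at most $n$ which says that the ancestor at a given distance is marked. So $m_{\mathscr C}$ is doubly exponential, and $\delta^0_{\mathscr C}$ is triply exponential.

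*Forests of height at most $h$, for fixed $h\ge1$.* Label each node, from the leaves upwards, by its letters and by the numbers of its children with each label, counted up to $n+1$. In a fixed tree, the $n$-type of a node is determined by the labels along its branch, excluding the root: Duplicator matches branches label by label. There are at most $h$-fold exponentially many such sequences. Conversely, the children of one root can code all members of the $(h-1)$-fold iterated power set of a set of $2^n$ colours. These $\exp_h(n)$ nodes are distinguished with rank $h-1$. So $m_{\mathscr C}$ is $h$-fold exponential, and $\delta^0_{\mathscr C}$ is $(h+1)$-fold exponential.

All these classes are wide, so for none of them is $\delta^1_{\mathscr C}$ computably bounded.

## 5 Conclusion

Interpolation in hybrid tense logic with definite descriptions holds over every elementary class of frames. In the full language, however, it comes with a computable bound on the nesting of temporal descriptions only over narrow classes. In the propositional fragment such a bound always exists, but over all frames it is non-elementary.

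The difference lies in what unshared symbols can do. Letters colour each component separately, so they can compare numbers of components only as far as the supply of local types allows. A unary predicate links all components to one object domain, and can thereby import any finite number which a classical sentence is able to force. This is also why the shorter side determines a bound in Theorem 12, whereas Theorem 5 works with a fixed consequent.

Several questions remain open. Theorem 12 says nothing about the length of interpolants. When $\mathscr C$ is recursively axiomatised, an interpolant of the stated depth can be found by exhaustive search, and it would be interesting to extract one directly from a tableau. We have not determined the growth of $\delta^0_{\mathscr C}$ for arbitrary wide classes which are not closed under disjoint unions. Finally, the proof of Theorem 12 needs both tense operators in step (b), so the language without $\mathsf P$ requires a separate analysis.
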